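# A sharp threshold for the sensitivity of discrete-time consensus on $l_p$-spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents in Euclidean space repeatedly replace their states by convex combinations of neighboring states, an initial error of size $\delta$ moves the consensus point by at most $\delta$, whatever the network. If the combinations are radially projected onto a common star boundary, the consensus point is known to be continuous in the initial states for each fixed network. In this paper, we determine the unit $l_p$-spheres in $\mathbb R^d$, $d\ge3$, on which this continuity is uniform over networks. For initial states in a sufficiently small cap, a network-independent Lipschitz bound holds if $3/2<p<\infty$. For all other $p$, and for every convex polytope with the origin in its interior, there are arbitrarily small caps with no network-independent modulus of continuity: suitably chosen initial states at distance at most $\delta$ have consensus points a fixed distance apart. This happens on sparse directed networks with $O(\log(1/\delta))$ agents, and also on large undirected rings with equal weights. If large caps inside an open half-space are allowed, the directed examples exist for every $p\ne2$.

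## 1 Introduction

A consensus algorithm should make the agents agree, and the value they agree on should depend reliably on their data. For linear averaging, the second property is automatic. For agents that evolve on a curved surface, most work has concerned the first.

In this paper, we study the second property for the algorithm of Sidorenko and Thunberg (2026a), in which a conical combination of neighboring states is radially projected onto the boundary of a star-convex set. For strongly connected graphs, those authors characterize the initial states that lead to consensus. They show that these include all configurations in an open half-space, and that the consensus point is continuous in the initial states. On the Euclidean sphere, almost-global convergence has been studied for symmetric weights (Markdahl et al., 2018; Thunberg and Sidorenko, 2026), and it can fail for non-symmetric weights (Sidorenko and Thunberg, 2026b). We ask whether the continuity theorem can be made uniform over networks in the half-space regime, where convergence is guaranteed.

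The closest results we know concern harmonic maps, martingales and iterated barycenters. These are stable in suitably small balls of a Riemannian manifold (Jäger and Kaul, 1979; Kendall, 1990; Émery and Mokobodzki, 1991). Stability of certain iterated barycenters in spaces with an upper curvature bound is proved by Boukhateb et al. (2026). Kendall (1992) showed that uniqueness of geodesics does not suffice for uniqueness of martingales with a given terminal value. For normed spaces of dimension at least three, de Figueiredo and Karlovitz (1967) showed that radial projection onto the unit ball is nonexpansive only in the Euclidean case. None of these results decides whether errors accumulate under repeated averaging and radial projection onto an $l_p$-sphere.

The main contribution is the following classification, for $d\ge3$ and agents on a common unit $l_p$-sphere.

| Exponent | All sufficiently small caps | All caps in an open half-space |
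|---|---|---|
| $p=2$ | uniformly Lipschitz | uniformly Lipschitz |
| $3/2<p<\infty$, $p\neq2$ | uniformly Lipschitz | fails on some cap |
| $1\le p\le3/2$ or $p=\infty$ | fails on arbitrarily small caps | fails on some cap |

The Lipschitz constants may depend on the cap, but not on the network. In every failing case, a suitable initial error that is exponentially small in the number of agents moves the consensus point of a sparse directed network by a constant. In the last row, uniform continuity also fails on undirected rings with equal weights.

The value $3/2$ arises as follows. Near a coordinate hyperplane, the second derivative of the $l_p$-norm behaves like $|t|^{p-2}$. Errors are governed by the square of this quantity, which is integrable exactly when $p>3/2$. A similar Hölder threshold is known for one-dimensional stochastic differential equations (Yamada and Watanabe, 1971; Barlow, 1982). Two ideas are borrowed. Closing a set of pairs under joint means comes from the work of Kendall and of Émery and Mokobodzki. The upper bound is a discrete form of the smallness argument for quadratic backward stochastic equations (Tevzadze, 2008).

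Section 2 fixes notation, and Section 3 states the algorithm and the problem. Section 4 constructs iterated means that amplify errors and realizes them by networks. The main results are proved in Section 5. Section 6 gives an explicit example, and Section 7 concludes.

## 2 Preliminary notation and definitions

### 2.1 Vectors and matrices

We write $|\cdot|$ for the Euclidean norm and its operator norm, $[x]_j$ for the $j$-th element of $x$, and $e_j$ for the standard basis vectors. The linear map $v\mapsto(y\cdot v)x$ is denoted by $x\otimes y$. For a matrix $X$ with rows $x_i$, we let $\|X\|=\max_i|x_i|$. For a given $p$, we set $\sigma(t)=\operatorname{sign}(t)|t|^{p-1}$.

For a random process, $\Delta Y_k=Y_{k+1}-Y_k$, and $\mathbb E_k$ is the conditional expectation given the first $k$ steps. Constants $C$ may change from line to line, but never depend on the number of agents.

### 2.2 Star boundaries and caps

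A positive continuous function $\gamma$ on the Euclidean unit sphere defines the star boundary $\Sigma=\{\gamma(x)x:|x|=1\}$. Let $N$ be the positively homogeneous function of degree one that equals $1$ on $\Sigma$. The radial projection is $P(x)=x/N(x)$. Throughout, $N$ is locally Lipschitz. For the unit $l_p$-sphere, $N=\|\cdot\|_p$.

Let $u\in\Sigma$, and let $\ell$ be a linear functional with $\ell(u)=1$. Each $x\in\Sigma$ with $\ell(x)>0$ has a unique representation

$$x=h(q)(u+q),\qquad q\in\ker\ell,\qquad h(q)=1/N(u+q).$$

The points with $|q|\le r$ form a *cap* $K_r$ centered at $u$. Every compact subset of $\Sigma\cap\{\ell>0\}$ lies in such a cap. On a cap, the chart $x\mapsto q$ is bi-Lipschitz, and we often identify $x$ with $q$. We write $g=\nabla\log h$ wherever this gradient exists.

### 2.3 Means and circuits

For $q_-,q_+$ in a chart and $\theta\in[0,1]$, let $y(\tau)=\frac{1-\tau}2q_-+\frac{1+\tau}2q_+$. We use two means $m_\theta(q_-,q_+)=y(\beta)$, where $\beta\in[-1,1]$ is the unique solution of

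$$(1-\theta)(1+\beta)h(q_-)=\theta(1-\beta)h(q_+) \tag{1}$$

or of

$$(1-\theta)\int_{-1}^{\beta}h(y(\tau))^2d\tau=\theta\int_\beta^1h(y(\tau))^2d\tau. \tag{2}$$

The *radial mean* (1) is the point $P((1-\theta)x_-+\theta x_+)$. The *area mean* (2) divides the area of the sector between $x_-$ and $x_+$ in the ratio $\theta:(1-\theta)$. Both means are continuous, and both cover the segment $[q_-,q_+]$ as $\theta$ varies.

Fix one of the two means. A *circuit* consists of inputs and a nonempty ordered list of gates. Each gate has its own fixed $\theta$ and applies $m_\theta$ to two arguments, which are inputs or earlier gates. The last gate is the output.

**Definition 1.** A mean is *amplifying* on a cap $K$ if there are $\kappa,C>0$ with the following property. For every $\delta\in(0,1/2)$, some circuit with at most $C$ inputs and at most $C\log(1/\delta)$ gates has two lists of input values in $K$ that differ entrywise by at most $\delta$ and whose outputs are at least $\kappa$ apart.

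## 3 Algorithm and problem formulation

### 3.1 Algorithm

The states $x_1,\dots,x_n\in\Sigma$, which are the rows of $X$, evolve according to

$$x_i(t+1)=P\Big(\sum_ja_{ij}x_j(t)\Big). \tag{3}$$

We call $A=[a_{ij}]$ *admissible* if it is nonnegative, its directed graph is strongly connected, and $a_{ii}\min\gamma>\sum_{j\ne i}a_{ij}\max\gamma$ for all $i$. Rescaling rows does not change (3), so we take $A$ to be row-stochastic.

We use the following result of Sidorenko and Thunberg (2026a, Theorem 1 and Corollaries 1–2). If $A$ is admissible and the initial states lie in an open half-space $\{\ell>0\}$, then all states converge to a common point $c_A(X)$, which is continuous in the initial state $X$.

In a chart, (3) reads

$$q_i(t+1)=\sum_jw_{ij}(t)q_j(t),\qquad w_{ij}(t)=\frac{a_{ij}h(q_j(t))}{\sum_la_{il}h(q_l(t))}. \tag{4}$$

In particular, caps are invariant. Linear subspaces are invariant as well.

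We call $\eta>0$ an *admissible step* if $(1-\eta)\min\gamma>\eta\max\gamma$, which implies $\eta<1/2$. A *sparse network* with step $\eta$ is an admissible $A$ with $a_{ii}=1-\eta$ and at most two other nonzero entries in each row. The *ring* with step $\eta$ has $a_{ii}=1-\eta$ and $a_{i,i\pm1}=\eta/2$, with indices modulo $n\ge3$.

### 3.2 Problem formulation

Consensus is *uniformly Lipschitz* on a cap $K$ if there is a constant $C$ such that

$$|c_A(X)-c_A(Y)|\le C\|X-Y\| \tag{5}$$

for all $n$, all admissible $A$ and all $X,Y\in K^n$. For linear consensus, (5) holds with $C=1$.

The opposite behavior is that, for one fixed $\kappa>0$, every admissible step $\eta$ and every $\delta\in(0,1/2)$, there are a network with step $\eta$ and $X,Y\in K^n$ with

$$\|X-Y\|\le\delta,\qquad|c_A(X)-c_A(Y)|\ge\kappa. \tag{6}$$

Consensus is *exponentially sensitive* on $K$ if (6) holds with sparse networks of size $n\le C\log(1/\delta)$, where $C$ may depend on $\eta$. It is *sensitive on rings* on $K$ if (6) holds with rings. Either property excludes every network-independent modulus of continuity.

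## 4 Preliminary results

Throughout this section, $N$ is convex. We first find circuits that turn a small displacement across an edge of $\Sigma$ into a much larger displacement along it. Two such edges make both means amplifying. We then show that directed networks compute radial means and that rings compute area means.

### 4.1 Amplification by circuits

In this subsection $d=3$, so charts are two-dimensional, and $m_\theta$ is either of the two means.

**Definition 2.** A point $z$ is a *crease point* of order $p$ with unit direction $v$ if the following holds in orthonormal coordinates centered at $z$ with $e_2=v$. Near $0$ and off the line $[q]_1=0$, the function $h$ is $C^1$ and

$$g(q)=g_0(q)-\mu(q)\sigma([q]_1)e_1, \tag{7}$$

where $g_0$ and $\mu>0$ are Lipschitz in a full neighborhood of $0$. We write $v^\perp=e_1$.

**Proposition 1.** *Let $U$ be a neighborhood of a crease point of order $p\in[1,3/2]$ with direction $v$, and let $M>0$. There is a circuit, with input values and output in $U$, such that translating all inputs by $\varepsilon v^\perp$ moves the output by $\varepsilon w+o(\varepsilon)$ as $\varepsilon\to0$, where*

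$$|w-\alpha v|\le2\quad\text{for some }\alpha\ge M.$$

**Proof:** We use the coordinates of Definition 2, in a disc on which $\mu\ge\mu_0>0$.

*One gate.* Consider a gate with arguments $q\pm\xi$, where $[\xi]_1=s>0$ and $[q]_1=ks$ with $k\in\mathbb Z+\frac12$. Choose $\theta$ so that $\beta=0$. Then the value of the gate is $q$, and $\theta=\frac12+O(|\xi|)$.

Equations (1) and (2) are $C^1$ in the arguments, also for $p=1$, because the endpoints avoid the line $[q]_1=0$ and the segment meets it at most once. By implicit differentiation, displacements $V_\pm$ of the arguments move the value, to first order, by

$$\tfrac12(I+\xi\otimes b_+)V_++\tfrac12(I+\xi\otimes b_-)V_-. \tag{8}$$

For the radial mean, $b_\pm=\pm g(q\pm\xi)$. For the area mean, with $\rho=h^2$,

$$\rho(q)b_\pm=\theta\int_0^1(1\pm\tau)\nabla\rho(q+\tau\xi)d\tau-(1-\theta)\int_{-1}^0(1\pm\tau)\nabla\rho(q+\tau\xi)d\tau.$$

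In both cases $|b_\pm|\le C$, and (7) gives

$$\tfrac12(b_++b_-)=-\mu(q)s^{p-1}d_ke_1+O(|\xi|), \tag{9}$$

where, respectively,

$$d_k=\tfrac12\big(\sigma(k+1)-\sigma(k-1)\big)\quad\text{or}\quad d_k=\int_0^1\big(\sigma(k+\tau)-\sigma(k-\tau)\big)d\tau.$$

For $p>1$, $d_k$ lies between two positive multiples of $|k|^{p-2}$. For $p=1$, we have $d_{\pm1/2}=1$ and $d_k=0$ otherwise.

*A random walk.* Let $\lambda\in(0,1)$, let $J\ge5/2$ be a half-integer, and put $s=\lambda/J$. Let $k_t$ be the simple random walk started at $1/2$, and let $T_J$ be the time at which it hits $\pm J$. Set

$$D_t=s^{p-1}d_{k_t},\qquad S=\sum_{t<T_J}D_t^2.$$

For the walk started at $j$, the expected number of visits to $k$ before $T_J$ is $(J+\min(j,k))(J-\max(j,k))/J$. This is at most $J$, and it is at least $J/4$ if $j=1/2$ and $|k|\le J/2$. Hence

$$\mathbb E\sum_{t<T_J}(s^2+sD_t)\le2\lambda^2+C\lambda^p\le C\lambda. \tag{10}$$

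Let $\bar S$ be the largest expectation of $S$ over all starting points. The same bounds show that $\mathbb ES$ and $\bar S$ are both comparable, with constants depending only on $p$, to

$$\lambda^{2p-2}J^{3-2p}\quad(p<3/2),\qquad\lambda\log J\quad(p=3/2).$$

Thus $\mathbb ES\to\infty$ as $J\to\infty$ for fixed $\lambda$. The Markov property gives $\mathbb ES^2\le2\bar S^2$. By the Paley–Zygmund inequality, there is $c_0>0$, depending only on $p$, with

$$\Pr\big(S\ge\tfrac12\mathbb ES\big)\ge4c_0. \tag{11}$$

*The circuit.* Put $\xi_t=(s,-\lambda D_t)$, $Q_0=(s/2,0)$ and $\Phi_0=I$. With $\pm$ denoting the sign of $\Delta k_t$, define

$$Q_{t+1}=Q_t\pm\xi_t,\qquad\Phi_{t+1}=\Phi_t(I+\xi_t\otimes b_\pm),$$

where $b_\pm$ belong to the gate with arguments $Q_t\pm\xi_t$. Define also

$$Z_t=\lambda\sum_{l<t}\mu(Q_l)D_l^2,\qquad R_t=\Phi_t-I-\sum_{l<t}\Delta Z_l\,(\Phi_le_2)\otimes e_1.$$

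Note that $\Phi_te_2=e_2+R_te_2$.

Let $M'=M/c_0$. Fix $\epsilon\le1/(2M'+2)$ so small that the disc of radius $2\epsilon$ lies in $U$ and in the disc chosen at the start. Take $\lambda$ so small that $|\xi_t|\le\epsilon$ and $\Delta Z_t\le1$, uniformly in $J$. For an integer $t_{\max}$ to be chosen, let $T$ be the first time at which

$$Z_t\ge M',\quad|R_t|\ge\epsilon,\quad|Q_t|\ge\epsilon,\quad t=T_J,\quad\text{or}\quad t=t_{\max}.$$

The sign sequences up to time $T$ form a finite binary tree. Make each leaf an input with value $Q_T$, and each interior node the gate with arguments $Q_t\pm\xi_t$ and value $Q_t$. By (8) and the chain rule, $w=\mathbb E\Phi_Te_1$.

*Estimates.* For $t<T$, $|\Phi_t|$ is bounded in terms of $M'$. By (9),

$$\mathbb E_t\Delta\Phi_t=-\mu(Q_t)D_t\,(s\Phi_te_1-\lambda D_t\Phi_te_2)\otimes e_1+O(|\xi_t|^2).$$

Consequently,

$$|\mathbb E_t\Delta R_t|\le C(sD_t+|\xi_t|^2),\qquad|\Delta R_t-\mathbb E_t\Delta R_t|\le C|\xi_t|.$$

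Since $\lambda^2\sum_{t<T}D_t^2\le\lambda(M'+1)/\mu_0$, (10) gives $\mathbb E\sum_{t<T}|\xi_t|^2\le C\lambda$. Orthogonality of martingale increments now yields

$$\mathbb E|R_T|\le C\sqrt\lambda,\qquad\mathbb E|Q_T|^2\le C\lambda,$$

with $C$ independent of $\lambda$, $J$ and $t_{\max}$.

We choose the parameters in this order.

1. Fix $\lambda$ so small that $\mathbb E|R_T|\le1/2$ and each of the events $|R_T|\ge\epsilon$ and $|Q_T|\ge\epsilon$ has probability at most $c_0$.
2. Fix $J$ so large that $\frac12\lambda\mu_0\mathbb ES\ge M'$.
3. Fix $t_{\max}$ so that $\Pr(T_J>t_{\max})\le c_0$.

On the event in (11), outside these three exceptional events, $Z_T\ge M'$. Therefore $\alpha:=\mathbb EZ_T\ge c_0M'=M$. Finally,

$$|w-\alpha e_2|\le1+\mathbb E|R_T|+\epsilon(M'+1)\le2.\qquad\square$$

**Proposition 2.** *Let $v_1,v_2$ be linearly independent unit vectors. Suppose that, for $j=1,2$, every neighborhood of the center of the chart contains a crease point with direction $v_j$ and order in $[1,3/2]$. Then both means are amplifying on every cap with that center.*

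**Proof:** We first move a displacement from one point to another. Let $|z|,|q|,|w|\le r\le1$, and choose $\theta$ so that $\beta=0$ for the arguments $z$ and $2q-z$. Replacing $z$ by $z+w$ changes the difference between the two sides of (1) or (2) by $O(|w|)$. The derivative of that difference in $\beta$ is bounded below by a positive constant, so the new $\beta$ is $O(|w|)$. Hence, with $C_0$ independent of $r$,

$$m_\theta(z,2q-z)=q,\qquad\big|m_\theta(z+w,2q-z)-q-\tfrac12w\big|\le C_0r|w|. \tag{12}$$

Choose $\chi\in(0,1)$ with $\max_j|v_j\cdot e|\ge2\chi$ for all unit vectors $e$. Fix $r\le\min(1,\chi/(8C_0))$ so that $K_{3r}$ lies in the given cap. Apply Proposition 1 in the disc $|q|<r$ with $M=6/\chi$, once for each direction. Let $\mathcal Y_j$ be the set of input values of circuit $j$, let $z_j$ be its output, and let $\alpha_j\ge M$ be its gain.

For $\varepsilon>0$, let $\mathcal F(\varepsilon)$ be the finite family of pairs

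$$(y,\,y\pm\varepsilon v_j^\perp),\quad y\in\mathcal Y_j,\qquad\qquad(2y-z_j,\,2y-z_j),\quad y\in\mathcal Y_1\cup\mathcal Y_2,$$

where $j=1,2$. Gates act on pairs componentwise, with the same $\theta$ in both components. We claim that there is $\varepsilon_0\in(0,r/2)$ such that, for $\varepsilon\le\varepsilon_0$, all of $\mathcal F(2\varepsilon)$ is obtained from $\mathcal F(\varepsilon)$ by a number of gates independent of $\varepsilon$.

For small $\varepsilon$, the two circuits produce four pairs $(z_j,z_j+w_j^\pm)$ with

$$|w_j^\pm\mp\varepsilon\alpha_jv_j|\le3\varepsilon,\qquad|w_j^\pm|\le2\varepsilon\alpha_j\le r.$$

Fix $y\in\mathcal Y_1\cup\mathcal Y_2$. By (12), one further gate for each of these pairs produces four pairs

$$\Big(y,\ y+\tfrac12\varepsilon\alpha_j(\pm v_j+f_j^\pm)\Big),\qquad|f_j^\pm|\le3/M+4C_0r\le\chi.$$

For every unit vector $e$, one of the four displacements has inner product at least $\frac12\varepsilon M\chi=3\varepsilon$ with $e$. Their convex hull therefore contains the disc of radius $2\varepsilon$. Three more gates produce any prescribed point of this hull and leave the first component at $y$. This proves the claim.

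Start from $\mathcal F(2^{-k}\varepsilon_0)$ and apply the claim $k$ times. The resulting circuit has a bounded number of inputs and $O(k)$ gates. Its two input lists lie in $K_{3r}$ and differ by at most $2^{-k}\varepsilon_0$ in the chart, while its outputs differ by $\varepsilon_0$. $\square$

### 4.2 Realization by directed networks

The next lemma provides the error control needed to pass from circuits to networks.

**Lemma 1.** *For each cap $K$ there are $\nu\ge2$ and $C$ such that every linear subspace $E$ has a continuous function $\phi_E$ on $K$ with*

$$C^{-1}\operatorname{dist}(x,E)^\nu\le\phi_E(x)\le C\operatorname{dist}(x,E)^\nu$$

*and $\phi_E(P(\sum_ja_jx_j))\le\sum_ja_j\phi_E(x_j)$ for all convex combinations of points of $K$.*

**Proof:** Choose $0<\ell_0<\min_K\ell$ and $\nu\ge2$ with $\nu\ell_0\ge\max_K\ell$. Set

$$\phi_E(x)=\operatorname{dist}(x,E)^\nu/(\ell(x)-\ell_0)^{\nu-1}.$$

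This function is convex on $\{\ell>\ell_0\}$, being the perspective of a convex function composed with an affine map. Differentiation shows that it is nonincreasing along outward rays as long as $\ell_0<\ell\le\nu\ell_0$. A convex combination $y$ of points of $K$ has $N(y)\le1$, so $P(y)\in K$ lies farther out on the ray through $y$. Thus $\phi_E(P(y))\le\phi_E(y)$, and Jensen's inequality applies. $\square$

If $I_k$ is the Markov chain with transition matrix $A$, Lemma 1 says that $\phi_E(x_{I_k}(t-k))$ is a submartingale. For $y\in K$ we write $\phi_y=\phi_{\mathbb Ry}$. On $K$, $\phi_y(x)$ is comparable to $|x-y|^\nu$.

**Proposition 3.** *If the radial mean is amplifying on a cap $K$, then consensus is exponentially sensitive on $K$.*

**Proof:** Fix an admissible step $\eta$, a number $\epsilon\in(0,1/4)$, and a circuit with $k$ gates. Let $\Lambda=C_1k$, where the integer $C_1$ will be chosen large in terms of $K,\eta,\epsilon$.

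Replace each input by a line of $\Lambda$ agents, and each gate by one agent. Every agent has self-weight $1-\eta$. On a line, agent $j$ gives weight $\eta$ to agent $j+1$, and agent $\Lambda$ gives weight $\eta$ to the output gate. A gate gives weights $\eta(1-\theta)$ and $\eta\theta$ to its arguments, where an input is represented by the first agent of its line. Delete the agents that cannot be reached from the output gate. What remains is a sparse network.

Initialize each line at its input value and all gates at the center of $K$. Let $y$ be the output of the circuit. We show that

$$\phi_y(c_A(X))\le C_K\epsilon, \tag{13}$$

with $C_K$ depending only on $K$. Applying (13) to both input lists of Definition 1, with $\epsilon$ small, proves the proposition.

Put $T=\lfloor(1-\epsilon)\Lambda/\eta\rfloor$ and $T_0=\lceil\epsilon\Lambda/\eta\rceil$. The chain with matrix $A$ moves with probability $\eta$ in each step. By Hoeffding's inequality, it passes from the first agent of a line to the output gate within $T$ steps with probability exponentially small in $\Lambda$. Let $E_0(t)$ be the largest chart distance of a first agent from its input value. Lemma 1 gives $E_0(t)\le Ce^{-c\Lambda}$ for $t\le T$, with $c>0$.

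Let $E_j(t)$ be the chart distance of gate $j$ from its value in the circuit. By (4), a gate moves at least a fixed fraction $w_0>0$ of the way toward the radial mean of its arguments. That mean has a Lipschitz constant $L\ge1$ independent of $\theta$. Hence

$$E_j(t+1)\le(1-w_0)E_j(t)+L\max_{0\le l<j}E_l(t).$$

With $B=2L/w_0$ and $E^*=\max_{j\ge1}B^{-j}E_j$, we obtain $E^*(t+1)\le(1-w_0/2)E^*(t)+E_0(t)$. Therefore

$$E_k(t)\le CB^k\big((1-w_0/2)^t+e^{-c\Lambda}\big),\qquad t\le T.$$

For large $C_1$, this is at most $\epsilon$ throughout $[T_0,T]$.

Now start the chain at a position $j>3\epsilon\Lambda$ of a line. For large $C_1$, it hits the output gate within $T-T_0$ steps with probability at least $1-\epsilon$. Optional stopping gives $\phi_y(x_i(T))\le C_K\epsilon$ for every such agent $i$.

Let $\pi$ be the stationary distribution of $A$. All holding probabilities are equal, and an excursion from the output gate passes each gate at most once and traverses exactly one whole line. The remaining agents therefore have total $\pi$-mass at most $3\epsilon+k/\Lambda\le4\epsilon$. Since $\sum_i\pi_i\phi_y(x_i(t))$ is nonincreasing, (13) follows. $\square$

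### 4.3 Realization by rings

Fix a cap $K$ and an admissible step $\eta$. We regard ring states as periodic sequences in $K$, and write $c(X)$ for their consensus points. The ring matrix is symmetric with spectrum in $[0,1]$. Let $\langle\cdot\rangle$ denote the average over the ring, and set

$$B=I-A,\qquad\mathcal E(f)=\langle f\cdot Bf\rangle=\tfrac\eta2\langle|f_{i+1}-f_i|^2\rangle.$$

**Lemma 2.** *The following statements hold uniformly over rings and initial states in $K$.*

1. *If $F$ is convex and Lipschitz, and $|F(x_i(t))|\le\epsilon$ for all $i$ and $t\ge t_0$, then $\sum_{t\ge t_0}\mathcal E(F(x(t)))\le C(\epsilon+\epsilon^2)$, where $C$ depends on $F$ only through its Lipschitz constant. In particular, $\sum_t\mathcal E(x(t))\le C$.*
2. *For each $\epsilon\in(0,1)$ there is $t_1$ such that $\sum_{t\ge t_1}\langle|Bx(t)|^2\rangle\le C\epsilon$.*

**Proof:** Write $x(t+1)=Ax(t)+r(t)$. Each $r_i$ is a nonnegative multiple of $(Ax)_i$, so $|r_i|\le C\ell(r_i)$. Since $\langle\ell(r(t))\rangle$ is the increment of the bounded quantity $\langle\ell(x(t))\rangle$,

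$$\sum_t\langle|r(t)|\rangle\le C. \tag{14}$$

(1) Put $f=F(x)$ and $s(t)=f(t+1)-Af(t)$. Convexity gives $s\le C|r|$, and the sum of the $\langle s(t)\rangle$ telescopes. Hence $\sum_{t\ge t_0}\langle|s(t)|\rangle\le C+2\epsilon$. Moreover,

$$\mathcal E(f(t))\le\langle f(t)^2\rangle-\langle(Af(t))^2\rangle\le\langle f(t)^2\rangle-\langle f(t+1)^2\rangle+2\epsilon\langle|s(t)|\rangle.$$

Summation gives the claim. The last assertion follows by taking coordinate functions for $F$.

(2) We first show that $\max_i|x_{i+1}(t)-x_i(t)|\to0$ uniformly. Otherwise, shifting in space and time and passing to a subsequence gives a solution in $K$, defined for all $i\in\mathbb Z$ and $t\le0$, with $x_0(0)\ne x_1(0)$.

Let $I_k$ be the walk on $\mathbb Z$ with the ring's transition probabilities, started at $0$ or $1$, and put $Y_k=x_{I_k}(-k)$. Then $Y_k-\mathbb E_kY_{k+1}=r_{I_k}(-k-1)$. Applying $\ell$ shows that these drifts have finite expected total length. By martingale convergence, $Y_k$ converges almost surely.

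The limit is unchanged by finite permutations of the steps, so it is constant by the Hewitt–Savage zero–one law. Both walks have $I_1=0$ with positive probability, so the constant $y$ is the same for both. Lemma 1 gives $\phi_y(x_i(0))\le\mathbb E\phi_y(Y_k)\to0$ for $i=0,1$. Thus $x_0(0)=x_1(0)$, a contradiction.

Choose $t_1$ so that neighboring states differ by at most $\epsilon$ for $t\ge t_1$. Then $\mathcal E(x(t_1))\le\epsilon^2$, and $|r_i(t)|\le C\epsilon$ for $t\ge t_1$. Expanding $\mathcal E(Ax+r)$ and using $A^2B\preceq B-B^2$ gives

$$\mathcal E(x(t+1))\le\mathcal E(x(t))-\tfrac12\langle|Bx(t)|^2\rangle+3\langle|r(t)|^2\rangle.$$

Summation and (14) finish the proof. $\square$

**Proposition 4.** *Let $X^-,X^+$ be periodic sequences in $K$, and let $\theta\in[0,1]$. Form a ring state $X^{(n)}$ by taking its first $\lfloor(1-\theta)n\rfloor$ entries from $X^-$ and the rest from $X^+$. Then, for the area mean,*

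$$c(X^{(n)})\to m_\theta\big(c(X^-),c(X^+)\big)\quad\text{as }n\to\infty. \tag{15}$$

*Consequently, if the area mean is amplifying on $K$, then consensus is sensitive on rings on $K$.*

**Proof:** Let $y_\pm=c(X^\pm)$ have chart coordinates $q_\pm$. Choose a unit vector $v\in\ker\ell$ with $q_+\in q_-+\mathbb Rv$, and define

$$\ell'(x)=v\cdot\big(x-\ell(x)(u+q_-)\big),\qquad\Pi x=\ell(x)(u+q_-)+\ell'(x)v,$$

$$\zeta(x)=\int_0^{\ell'(x)/\ell(x)}h(q_-+\tau v)^2d\tau.$$

The map $\Pi$ is a linear projection onto a plane $E$ containing $y_\pm$. The function $\zeta$ is an injective coordinate on $K\cap E$, and it equals $\theta\zeta(y_+)$ at the area mean. It is constant on rays, and on the convex hull of $K$ it has the Lipschitz differential

$$d\zeta_x(y)=\frac{\omega(x,y)}{N(\Pi x)^2},\qquad\omega(x,y)=\ell(x)\ell'(y)-\ell'(x)\ell(y).$$

Fix $\epsilon\in(0,1)$. Take $t_1$ as in Lemma 2, and so large that both periodic solutions are within $\epsilon$ of their limits from then on. At time $t$, all but at most $4t$ agents of the joined ring have the same state as in the periodic solution of their block.

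Choose $t_2$ such that $4t_1\max_{ij}[A^{t_2}]_{ij}\le\epsilon^\nu$ for all $n>2t_2$. This is possible because the largest point probability of the walk on $\mathbb Z$ tends to zero. Put $t_0=t_1+t_2$. Lemma 1 then gives

$$\operatorname{dist}(x_i(t),E)\le C\epsilon\quad\text{for all }i\text{ and }t\ge t_0. \tag{16}$$

Also, $\langle\zeta(x(t_0))\rangle=\theta\zeta(y_+)+O(\epsilon+t_0/n)$.

We show that $\langle\zeta\rangle$ is almost conserved after time $t_0$. Put $f_i=N(\Pi x_i)-1$ and $\psi_i=(1+f_i)^{-2}$. Since $\zeta(x_i(t+1))=\zeta((Ax(t))_i)$, Taylor's formula and the antisymmetry of $\omega$ give

$$\langle\zeta(x(t+1))\rangle-\langle\zeta(x(t))\rangle=\tfrac\eta2\big\langle(\psi_i-\psi_{i+1})\,\omega(x_i,x_{i+1})\big\rangle+O\big(\langle|Bx|^2\rangle\big).$$

The first term has absolute value at most $C\sqrt{\mathcal E(f)\mathcal E(x)}$. The function $N(\Pi\,\cdot)-1$ is convex, and $|f_i|\le C\epsilon$ by (16). Lemma 2 and the Cauchy–Schwarz inequality bound the total change after $t_0$ by $C\sqrt\epsilon$.

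Thus $c(X^{(n)})$ is within $C\epsilon$ of $E$, and its $\zeta$-coordinate is $\theta\zeta(y_+)+O(\sqrt\epsilon+t_0/n)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (15).

For the last assertion, let $\mathcal R_\delta$ be the closure of the set of pairs $(c(X),c(Y))$, where $X,Y$ are states of a common ring, with entries in $K$ and $\|X-Y\|\le\delta$. Constant sequences show that $\mathcal R_\delta$ contains every pair in $K$ at distance at most $\delta$. Joining blocks preserves the bound $\|X-Y\|\le\delta$. By (15) and continuity of $m_\theta$, the set $\mathcal R_\delta$ is therefore closed under componentwise area means. It contains the pair of outputs in Definition 1, which gives (6) with $\kappa/2$ in place of $\kappa$. $\square$

## 5 Main results

We begin with the positive result.

**Theorem 1.** *Suppose that $\Sigma$ is the unit $l_p$-sphere with $3/2<p<\infty$, or that $N$ has a locally Lipschitz gradient away from the origin. There are $r_0,C>0$, depending only on $\Sigma$, such that (5) holds for all $n$, all admissible $A$, and all $X,Y$ whose rows together form a set of diameter at most $r_0$.*

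**Proof:** Fix a chart, and let $L$ bound $|g|$ on $K_1$. We first show that there is $\Gamma$ such that every martingale $Q_k$ with $|Q_k|\le1$ satisfies

$$\mathbb E\sum_k|g(Q_{k+1})-g(Q_k)|^2\le\Gamma^2. \tag{17}$$

This is immediate if $g$ is Lipschitz, which includes $p\ge2$.

Let $3/2<p<2$ and $\Psi(t)=|t|^{2p-2}$. For $s\ne t$ and $m=\max(|s|,|t|)$,

$$|\sigma(t)-\sigma(s)|\le2m^{p-2}|t-s|,$$

$$\Psi(t)-\Psi(s)-\Psi'(s)(t-s)\ge(p-1)(2p-3)\,m^{2p-4}(t-s)^2.$$

The first inequality follows by scaling to $t=m=1$. The second follows by integrating $\Psi''$, since $\Psi'$ is absolutely continuous. Hence a bounded scalar martingale $Y_k$ satisfies

$$\mathbb E\sum_k|\sigma(Y_{k+1})-\sigma(Y_k)|^2\le\frac{4\sup_k\mathbb E\Psi(Y_k)}{(p-1)(2p-3)}.$$

The vector $g(q)$ is the orthogonal projection onto $\ker\ell$ of the vector with elements $-h(q)^p\sigma([u+q]_j)$. As $h$ is Lipschitz, (17) follows.

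Now take initial states in $K_r$, $r\le1$. Let $V_i(t)$ be the derivative of $q_i(t)$ along an initial variation with $|V_i(0)|\le1$. Differentiating (4) gives

$$V_i(t+1)=\sum_jw_{ij}(t)\Big[V_j(t)+\big(g(q_j(t))\cdot V_j(t)\big)\big(q_j(t)-q_i(t+1)\big)\Big]. \tag{18}$$

For a pair $(i,t)$, run a chain from $I_0=i$ with transition matrix $[w_{lj}(t-k-1)]$ at step $k<t$. Set

$$Q_k=q_{I_k}(t-k),\qquad G_k=g(Q_k),\qquad W_k=V_{I_k}(t-k).$$

By (4), $Q_k$ is a martingale, so $\mathbb E\sum_k|\Delta Q_k|^2\le r^2$. By (18) and $\mathbb E_k\Delta Q_k=0$,

$$-\mathbb E_k\Delta W_k=\mathbb E_k\big[(G_{k+1}\cdot\Delta W_k+\Delta G_k\cdot W_k)\Delta Q_k\big]. \tag{19}$$

Fix a finite time horizon. Let $b$ be the maximum of $\mathbb E\sum_{k<t}|\mathbb E_k\Delta W_k|$ over all $(i,t)$ within it. Then $|V_i(t)|\le1+b$ throughout, and

$$\mathbb E\sum_k|\Delta W_k|^2=\mathbb E|W_t|^2-|W_0|^2-2\mathbb E\sum_kW_k\cdot\mathbb E_k\Delta W_k\le2(1+b)^2.$$

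Using this and (17) in (19), we obtain

$$b\le r(\sqrt2L+\Gamma)(1+b).$$

If $r(\sqrt2L+\Gamma)\le1/2$, then $b\le1$ and $|V_i(t)|\le2$, for every network and every horizon.

Integrating along the chart segment between two initial states and letting $t\to\infty$ proves (5) on $K_r$. The interiors of finitely many such caps cover $\Sigma$, and we take $r_0$ below a Lebesgue number of this cover. $\square$

The next theorem shows that the range of $p$ in Theorem 1 cannot be enlarged when $d\ge3$.

**Theorem 2.** *Let $d\ge3$. Suppose that $\Sigma$ is the unit $l_p$-sphere with $1<p\le3/2$, or the boundary of a convex polytope with the origin in its interior, which includes $p=1$ and $p=\infty$. There is $u\in\Sigma$ such that, on every cap centered at $u$, consensus is both exponentially sensitive and sensitive on rings.*

**Proof:** Linear subspaces are invariant, so we may restrict to a three-dimensional coordinate subspace. By Propositions 2–4, it suffices to find crease points in two independent directions arbitrarily near some $u$.

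For $1<p\le3/2$, take $u=e_3$ and $\ell(x)=[x]_3$. Then

$$g(q)=-h(q)^p\big(\sigma([q]_1),\sigma([q]_2)\big).$$

For $t\ne0$, the points $(0,t)$ and $(t,0)$ are crease points of order $p$, with directions $e_2$ and $e_1$.

For a polytope, let $u$ be a vertex. At least three edges meet at $u$. In a chart they lie on distinct rays from the origin, so two of them have independent directions. Near a relative interior point of an edge, $N$ is the maximum of two distinct linear functionals that agree on the edge. In the coordinates of Definition 2, this gives $1/h(q)=H(q)+\mu_1|[q]_1|$, with $H$ affine and $\mu_1>0$. Therefore

$$g=-h\nabla H-\mu_1h\operatorname{sign}([q]_1)e_1,$$

which is (7) with $p=1$. $\square$

The restriction to small sets in Theorem 1 is also necessary, except for the Euclidean norm.

**Theorem 3.** *Let $d\ge3$, and let $\Sigma$ be the unit $l_p$-sphere. If $p=2$, consensus is uniformly Lipschitz on every cap. If $p\ne2$, it is exponentially sensitive on some cap.*

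**Proof:** Let $p=2$, and let $V_i(t)$ be a tangent variation of $x_i(t)$. With $s_i=|\sum_ja_{ij}x_j(t)|$,

$$|V_i(t+1)|\le s_i^{-1}\sum_ja_{ij}|V_j(t)|,\qquad\ell(x_i(t+1))=s_i^{-1}\sum_ja_{ij}\ell(x_j(t)).$$

Thus $\max_i|V_i|/\ell(x_i)$ is nonincreasing. Integration along great-circle arcs gives (5) with $C=\frac\pi2\max_K\ell/\min_K\ell$.

By Theorem 2, it remains to treat $1<p<\infty$, $p\ne2$, and we may take $d=3$. Choose $t$ strictly between $2$ and $2^{1/(p-1)}$, and put

$$y_1=P(1,1,0),\qquad y_2=P(0,1,1),\qquad y_3=y_0=P(1,t,1).$$

The gradients $f_i=\nabla N(y_i)$ are positive multiples of $(1,1,0)$, $(0,1,1)$ and $(1,t^{p-1},1)$. The differential of $P$ at $y_i$ is $\Pi_i=I-y_i\otimes f_i$. We have

$$I-\Pi_3\Pi_2\Pi_1=(I-\Pi_1)+(I-\Pi_2)\Pi_1+(I-\Pi_3)\Pi_2\Pi_1=\sum_iy_i\otimes\tilde f_i,$$

where $\tilde f_i-f_i$ is a linear combination of the $f_j$ with $j<i$. Hence

$$\det(I-\Pi_3\Pi_2\Pi_1)=\det(y_1,y_2,y_3)\det(f_1,f_2,f_3).$$

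This has the sign of $(2-t)(2-t^{p-1})$, which is negative. So $\Pi_3\Pi_2\Pi_1$ has a real eigenvalue $\lambda>1$. Its eigenvector lies in the range of $\Pi_3$, the tangent plane at $y_3$.

Let $\ell(x)=[x]_2/[y_3]_2$, and choose $\tau\in(0,1)$ with $\tau^3\lambda>1$. Define

$$\alpha_i=\tau\frac{\ell(y_i)}{\ell(y_{i-1})},\qquad z_i=y_i-\alpha_iy_{i-1},\qquad F_i(x)=P(\alpha_ix+z_i).$$

Since $\ell(z_i)=(1-\tau)\ell(y_i)>0$, some cap $K$ centered at $y_3$ contains all $P(z_i)$. Each $F_i(x)$ is a radial mean of $x$ and $P(z_i)$, and $F_i(y_{i-1})=y_i$. The $C^1$ map $F=F_3\circ F_2\circ F_1$ fixes $y_3$, where its differential $\tau^3\Pi_3\Pi_2\Pi_1$ has the eigenvalue $\tau^3\lambda>1$.

In the chart, split $q=q'+q''$ according to the eigenvalues of modulus greater than one and at most one. For some $\epsilon>0$, there are norms in which the differential expands $q'$ by at least $1+3\epsilon$ and $q''$ by at most $1+\epsilon$. In a small fixed neighborhood of $0$, the cone $|q'|\ge|q''|$ is then preserved by $F$, and $|q'|$ grows by at least $1+2\epsilon$ per iteration.

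Consequently, some point within $\delta$ of $y_3$ leaves this neighborhood after $k=O(\log(1/\delta))$ iterations. The map $F^k$ is a circuit with four inputs and $3k$ gates. Thus the radial mean is amplifying on $K$, and Proposition 3 applies. $\square$

The three theorems give the classification stated in the introduction.

**Corollary 1.** *Let $\Sigma$ be the unit $l_p$-sphere in $\mathbb R^d$, with $d\ge3$ and $1\le p\le\infty$. The maps $c_A$, over all admissible networks, have a common modulus of continuity*

1. *on some cap around each point of $\Sigma$ if and only if $3/2<p<\infty$;*
2. *on each cap if and only if $p=2$.*

## 6 Illustrative example

The construction in Theorem 3 can be checked in rational arithmetic. For $p=3$ and $t=3/2$,

$$\Pi_1=I-\tfrac12(1,1,0)\otimes(1,1,0),\qquad\Pi_2=I-\tfrac12(0,1,1)\otimes(0,1,1),$$

$$\Pi_3=I-\tfrac1{43}(2,3,2)\otimes(4,9,4).$$

The nonzero eigenvalues of $\Pi_3\Pi_2\Pi_1$ solve $172\lambda^2-238\lambda+65=0$. The larger one is $(119+\sqrt{2981})/172>1.009$, so $\tau=0.999$ is a valid choice. Each block of three gates then multiplies an infinitesimal error in the unstable direction by more than $1.005$, although every state has a positive second coordinate. By Theorem 1, errors cannot accumulate in this way in a sufficiently small cap of the same $l_3$-sphere.

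## 7 Conclusions

For radially projected averaging on a common $l_p$-sphere in dimension $d\ge3$, continuity of the consensus point improves to a network-independent local Lipschitz bound exactly when $3/2<p<\infty$. Such a bound holds on all caps only when $p=2$. In the remaining cases, sparse directed networks turn exponentially small initial errors into errors of constant size. For $p\le3/2$ and for polytopes, uniform continuity fails even on equal-weight rings in arbitrarily small caps.

The lower bounds concern specially constructed initial states and say nothing about typical ones. We have not bounded the size of the rings, and the negative results do not cover $d=2$.
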